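# On the identification of a prior by the distribution of a single random mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact distributions of means are available for several nonparametric priors and have been proposed as benchmarks for simulation algorithms. We ask whether the distribution of one mean can determine the prior among all species sampling models with a given base measure. It does whenever the integrand has a tail that is lighter than every Pareto tail and is not dominated by any lognormal tail. Both ends of this range are sharp. There are also determining integrands with arbitrarily light tails, but no bounded ones. Normal, gamma, beta and Student integrands fail in a stronger sense. For each of the usual priors and each sample size, another prior gives the mean exactly the same prior and posterior distributions.

*Keywords:* Bayesian nonparametrics; identifiability; means of random probability measures; normalized random measures; Poisson–Dirichlet process; species sampling models

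## 1. Introduction

A nonparametric prior is an infinite-dimensional object, and much of what can be computed about it concerns the means $\tilde P(g)=\int g\,\mathrm d\tilde P$. Their distributions were found by Cifarelli and Regazzini [3] for the Dirichlet process and in [15] for normalized random measures with independent increments (NRMI's). James, Lijoi and Prünster [8] obtained the corresponding posterior distributions. See [14] for a survey and [4] for recent work.

Two remarks in [8] suggest an inverse problem. Section 5 of that paper proposes tuning a simulation algorithm until it reproduces the exact law of a mean, and then using its output for all other functionals. Yet Remark 4.2 there shows that, if $g$ is Cauchy distributed under the base measure, the law of $\tilde P(g)$ is the same for every discrete species sampling model. Any algorithm that draws the locations correctly would then pass the test. Is there a function $g$ for which passing the test certifies the whole prior?

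Counting equations suggests that there is not. The $n$th moment of $\tilde P(g)$ gives one linear constraint on the probabilities of the partitions of $n$, whose number grows faster than any power of $n$. Accordingly, the known results either use infinitely many functions or restrict the prior. Pitman [14, Corollary 9] showed that the means of *all* simple functions determine the law of the ranked weights. Björnberg, Mailler, Mörters and Ueltschi [1] showed that one indicator, of probability other than $1/2$, suffices among stick-breaking priors with i.i.d. factors. An example of Holroyd reported there shows that indicators do not suffice in general. For non-random weights, any non-Gaussian integrand with all moments suffices, by Marcinkiewicz's theorem on linear forms [11]. The results of [2, 12] also use one integrand, but concern limits of normalized i.i.d. weights. A different inverse problem, in which the weights are known and the base measure is sought, is treated in [7].

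We show that one explicit function determines the prior with no restriction on the weights. For a standard normal base measure, $g(x)=\exp(|x|^{3/2})$ is such a function. We also show that no finite collection of bounded functions has this property, so that Pitman's family has no determining finite subfamily. For the classical integrands, even the posterior distributions of the mean at any fixed sample size do not suffice.

Section 2 formulates the problem. Section 3.1 contains the positive results and Section 3.2 the negative ones. Section 4 applies them to Poisson–Dirichlet processes, posterior distributions and mixtures, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2. Preliminaries and basic definitions

Fix a non-atomic probability measure $P_0$ on a Polish space $\mathbb X$. The simplex
$$\nabla=\Big\{p=(p_i)_{i\ge1}:\ p_1\ge p_2\ge\dots\ge0,\ \sum_i p_i\le1\Big\}$$
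is compact and metrizable in the product topology. Given a probability measure $\Pi$ on $\nabla$, let $\tilde p\sim\Pi$ and, independently, let $Z_1,Z_2,\dots$ be i.i.d. from $P_0$. The corresponding *species sampling model* [13] is
$$\tilde P=\sum_i\tilde p_i\delta_{Z_i}+\Big(1-\sum_i\tilde p_i\Big)P_0. \tag{1}$$
It is *discrete* if $\sum_i\tilde p_i=1$ a.s. The observations $X_1,X_2,\dots$ are conditionally i.i.d. from $\tilde P$.

A homogeneous NRMI has $\tilde p_i=J_i/T$. Here $J_1\ge J_2\ge\cdots$ are the points of a Poisson process on $(0,\infty)$ whose intensity, the Lévy measure, is infinite, and $T=\sum_iJ_i<\infty$. The Dirichlet process with total mass $\theta$ has Lévy density $\theta v^{-1}\mathrm e^{-v}$. The Poisson–Dirichlet process with parameters $0<\gamma<1$ and $\theta>-\gamma$ is obtained from the Lévy density $v^{-1-\gamma}$ by a change of measure proportional to $T^{-\theta}$.

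Throughout, $g:\mathbb X\to\mathbb R$ is $P_0$-integrable, so that $\tilde P(g)$ exists under every model (1). We write $\phi$ for the characteristic function of $g(Z_1)$.

**Definition 2.1.** *The function $g$ is a benchmark if distinct probability measures $\Pi$ on $\nabla$ yield distinct distributions of $\tilde P(g)$.*

This is exactly the property needed for the test in [8] to work uniformly over priors and over approximations of their weights.

**Proposition 2.1.** *The function $g$ is a benchmark if and only if, for every $\varepsilon>0$, there is $\delta>0$ with the following property. If $\tilde P$ and $\tilde P'$ are discrete species sampling models and the laws of $\tilde P(g)$ and $\tilde P'(g)$ are within Prokhorov distance $\delta$, then the laws of $\tilde P$ and $\tilde P'$ are within Prokhorov distance $\varepsilon$.*

## 3. Identification by a single mean

### 3.1. Functions that are benchmarks

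The main criterion involves only the growth of moments.

**Theorem 3.1.** *Suppose that $P_0(|g|^n)<\infty$ for all $n$ and that*
$$\limsup_{n\to\infty}\ n^{-2}\log P_0(|g|^n)=+\infty. \tag{2}$$
*Then $g$ is a benchmark. In fact, the moments of $\tilde P(g)$ determine $\Pi$.*

By Markov's inequality and integration of the tail, (2) says that no bound of the form $P_0(|g|>y)\le C\exp\{-c(\log y)^2\}$, with $c>0$, holds for all $y\ge1$. For example, if $P_0$ is standard normal, the theorem applies to
$$g(x)=\exp(|x|^\kappa),\qquad 1<\kappa<2. \tag{3}$$

Light tails are also possible when they have large gaps.

**Theorem 3.2.** *Suppose that $P_0(\mathrm e^{\lambda|g|})<\infty$ for some $\lambda>0$. Suppose also that there are $L_k\to\infty$ and $0\le b_k=o(L_k)$ such that $\varepsilon_k:=P_0(g=L_k)>0$ and*
$$\int_{\{|g|>b_k,\ g\ne L_k\}}|g|\,\mathrm dP_0=o(\varepsilon_kL_k^{-N})\qquad\text{for every }N. \tag{4}$$
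*Then $g$ is a benchmark.*

To obtain an example, take any bounded function and redefine it as $k!$ on disjoint sets of probabilities $\varepsilon_k$, where $0<\varepsilon_{k+1}\le \mathrm e^{-(k+1)!}\varepsilon_k$. The hypotheses hold with $\lambda=1/2$, $L_k=k!$ and $b_k=(k-1)!$. Thus every bounded function becomes a benchmark after a change on a set of arbitrarily small probability. Since the $\varepsilon_k$ may decrease as fast as we wish, the tail can be made to lie below any prescribed positive decreasing function.

### 3.2. Functions that are not benchmarks

Unboundedness cannot be dispensed with.

**Theorem 3.3.** *For any bounded functions $g_1,\dots,g_m$, there are two species sampling models with different laws such that $\tilde P(g_l)\stackrel d=\tilde P'(g_l)$ for each $l$. In particular, no bounded function is a benchmark.*

The second obstruction is algebraic. Call $g$ *holonomic* if $\phi$ is smooth on $(0,\infty)$ and satisfies there a non-trivial homogeneous linear differential equation with polynomial coefficients. This holds if $g(Z_1)$ is normal, gamma, beta, Pareto, Student or finitely supported. For instance, the Student law with $k$ degrees of freedom has $t\phi''-(k-1)\phi'-kt\phi=0$.

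**Theorem 3.4.** *Let $g$ be holonomic. Let $\tilde P$ be a two-parameter Poisson–Dirichlet process, or a homogeneous NRMI whose Lévy measure has a positive continuous density on some interval $(0,v_0)$. For every $n\ge0$ there is a discrete species sampling model, with weight distribution $\Pi'\neq\Pi$ and $1/2\le \mathrm d\Pi'/\mathrm d\Pi\le3/2$, such that*
$$(X_1,\dots,X_n,\tilde P(g))$$
*has the same joint distribution under $\Pi$ and $\Pi'$.*

The two models therefore have the same marginal law for the data and the same posterior distribution of the mean, for samples of size at most $n$.

It also follows that both ends of the range in Theorem 3.1 are sharp. Student and Pareto integrands show that no fixed number of finite moments can replace the first hypothesis. The next result shows that no finite constant can replace $+\infty$ in (2).

**Proposition 3.1.** *Suppose that $g(Z_1)$ is symmetric and $\log|g(Z_1)|\sim \mathrm N(0,s^2)$, so that $n^{-2}\log P_0(|g|^n)=s^2/2$. Then $g$ is not a benchmark, whatever the value of $s>0$.*

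## 4. Applications

### 4.1. Dirichlet and two-parameter Poisson–Dirichlet processes

Let $g\ge0$ and $\theta>0$. For the Poisson–Dirichlet process with parameters $(\gamma,\theta)$, where $\gamma=0$ denotes the Dirichlet process, the identities of Cifarelli–Regazzini and Tsilevich state that
$$\mathbb E[(1+z\tilde P(g))^{-\theta}]=\begin{cases}\exp\{-\theta P_0(\log(1+zg))\},&\gamma=0,\\[2pt] \{P_0((1+zg)^\gamma)\}^{-\theta/\gamma},&0<\gamma<1,\end{cases} \tag{5}$$
for all $z>0$; see [3] and [14, Section 2.7]. For a single suitable $g$, these identities characterize the process and convergence to it.

**Proposition 4.1.** *Let $g\ge0$ be a benchmark. Species sampling models $\tilde P_k$ converge in distribution to the Poisson–Dirichlet process with parameters $(\gamma,\theta)$ if and only if $\mathbb E[(1+z\tilde P_k(g))^{-\theta}]$ converges to the right-hand side of (5) for every $z>0$.*

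### 4.2. Posterior distributions

Let $X_1^*,X_2^*,\dots$ be the distinct values in a finite sample. The positive results persist after conditioning on the data.

**Proposition 4.2.** *Let $g$ be as in Theorem 3.1 or 3.2, with $P_0(g)=0$. The posterior distribution of $\tilde P(g)$ determines the joint posterior distribution of $\sum_j\tilde P(\{X_j^*\})g(X_j^*)$ and of the ranked weights of all the unobserved atoms.*

Benchmarks also have an exact characterization in terms of Bayesian updating.

**Proposition 4.3.** *Suppose that the support of $P_0\circ g^{-1}$ has a finite accumulation point. Then $g$ is a benchmark if and only if any two species sampling models with the same prior distribution of $\tilde P(g)$ also have the same posterior distribution of $\tilde P(g)$ given $X_1=x$, for $P_0$-almost all $x$.*

In particular, if $g$ is bounded and has a continuous distribution, two priors can agree exactly on the mean and disagree on it after one observation.

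### 4.3. Mixtures

The mean of $g$ under the random density $\int k(y,x)\tilde P(\mathrm dx)$ is $\tilde P(h)$, where $h(x)=\int g(y)k(y,x)\,\mathrm dy$. Take $P_0=\mathrm N(0,1)$, let $k(\cdot,x)$ be the $\mathrm N(x,s^2)$ density, and let $g$ be as in (3). Jensen's inequality gives $h\ge g$. It also bounds $P_0(h^n)$ by the finite $n$th moment of $g$ under $\mathrm N(0,1+s^2)$. By Theorem 3.1, this one mean of the mixture determines the prior. The ordinary mean does not, since it corresponds to the holonomic function $h(x)=x$.

## 5. Concluding remarks

Proposition 2.1 provides no rate, and the information used in Theorems 3.1 and 3.2 lies far in the tail. These results show that a benchmark valid for arbitrary approximations of the weights exists, but they do not supply an economical Monte Carlo test.

On the other hand, the negative results do not invalidate the proposal of [8] when the algorithm is known to keep the largest jumps, as in [6], and renormalize them. The partial sums of the resulting weights $\tilde p'$ dominate those of $\tilde p$, so summation by parts gives $\sum_i\tilde p_i(\tilde p_i'-\tilde p_i)\ge0$. For square-integrable $g$ one has $\operatorname{Var}\tilde P(g)=\operatorname{Var}g(Z_1)\,\mathbb E\sum_i\tilde p_i^2$, whence
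$$\operatorname{Var}\tilde P'(g)-\operatorname{Var}\tilde P(g)\ \ge\ \operatorname{Var}g(Z_1)\ \mathbb E\sum_i(\tilde p_i'-\tilde p_i)^2 .$$

Some cases remain undecided, among them Poisson and one-sided lognormal integrands. The models in Theorem 3.3 may have a diffuse part. By Proposition 2.1, this excludes a bounded function that works uniformly over discrete models, but not one that merely separates them. Finally, the second model in Theorem 3.4 is not claimed to be an NRMI.

## Appendix

Adding a constant to $g$, or multiplying it by a positive constant, does not affect the benchmark property. Except in the proofs of Theorem 3.4 and Proposition 4.1, we assume that $P_0(g)=0$. Put
$$Y_i=g(Z_i),\qquad M_p=\sum_ip_iY_i,\qquad \Phi_p(t)=\prod_i\phi(tp_i),$$
so that $\tilde P(g)=M_{\tilde p}$. By the Jordan decomposition, $g$ fails to be a benchmark if and only if some non-zero finite signed measure $\sigma$ on $\nabla$ satisfies
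$$\int\Phi_p(t)\,\sigma(\mathrm dp)=0\qquad\text{for all }t\in\mathbb R. \tag{6}$$

**Proof of Proposition 2.1.** Write $Y_1=Y'+Y''$, where both terms are centered, $Y'$ is bounded and $\mathbb E|Y''|$ is as small as we please. Since $\sum_{i>k}p_i^2\le1/k$,
$$\mathbb E\Big|\sum_{i>k}p_iY_i\Big|\le k^{-1/2}\|Y'\|_2+\mathbb E|Y''|$$
uniformly on $\nabla$. Hence $p\mapsto M_p$ is continuous into $L^1$. Apply this to $g$ and to a countable convergence-determining family of bounded continuous functions. It follows that the laws of $\tilde P(g)$ and of $\tilde P$ are continuous functions of $\Pi$, which ranges over a compact metrizable space. The second function is injective, because the $\tilde p_i$ are the ranked atom sizes of $\tilde P$.

If the first function is also injective, the law of $\tilde P$ is a continuous function of the law of $\tilde P(g)$ on a compact set, and so a uniformly continuous one.

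Conversely, suppose that $\Pi\ne\Pi'$ give the same law to the mean. In both models, split $1-\sum_i\tilde p_i$ into $k$ equal weights and rank the result. This yields discrete models that converge to the original ones as $k\to\infty$ and violate the stated property. $\square$

We prove Theorems 3.1 and 3.2 with an additional bounded shift, which is needed for Proposition 4.2. Suppose that $Y_1$ has all moments, and write $m_n=\mathbb EY_1^n$. Fix $c\ge0$. For $(a,p)\in K=[-c,c]\times\nabla$, put
$$M=a+M_p,\qquad R_i=M-p_iY_i .$$
Then $R_i$ is independent of $Y_i$, and the $L^n$ norms of $M$ and $R_i$ are at most $c+\|Y_1\|_n$.

Let $\mathscr N$ be the space of finite signed measures $\sigma$ on $K$ such that $\int\mathbb E[M^n]\,\mathrm d\sigma=0$ for all $n\ge0$. To each $\sigma\in\mathscr N$ attach the finite signed measures
$$\nu_j=\int_K\sum_{i:\,p_i>0} p_i\,\mathbb E[R_i^j]\,\delta_{p_i}\ \mathrm d\sigma,\qquad j\ge0,$$
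on $(0,1]$. Both theorems follow once we show that $\mathscr N=\{0\}$.

**Lemma A.1.** *If $\nu_j=0$ for every $j\ge 0$ and every $\sigma\in\mathscr N$, then $\mathscr N=\{0\}$.*

*Proof.* The power sums $s_r(p)=\sum_ip_i^r$, $r\ge2$, are continuous on $\nabla$. They separate points, being the moments of $\sum_ip_i^2\delta_{p_i}$. As in [5], they therefore generate, with the constants, a dense subalgebra of $C(\nabla)$. Now
$$s_r(p)\,\mathbb E[M^n]=\sum_ip_i^r\,\mathbb E[(p_iY_i+R_i)^n].$$
Hence, for $\sigma\in\mathscr N$,
$$\int s_r\,\mathbb E[M^n]\,\mathrm d\sigma=\sum_{j=0}^n\binom nj m_{n-j}\int x^{r+n-j-1}\,\nu_j(\mathrm dx)=0 .$$
Thus $s_r\sigma\in\mathscr N$. The hypothesis applies to this new measure, so the argument can be iterated. By density, $f\sigma\in\mathscr N$ for every $f\in C(\nabla)$.

Each function $p\mapsto\mathbb E[M_p^l]$ is continuous, by continuity in $L^1$ and boundedness in every $L^n$. Expanding $(a+M_p)^n$ and using induction on $n$, we obtain $\int a^nf(p)\,\mathrm d\sigma=0$ for all $n$ and $f$. Hence $\sigma=0$. $\square$

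The next two proofs use the familiar principle that a large value of a sum is due to one large term, here carried to all orders.

**Proof of Theorem 3.1.** Centering changes $L^n$ norms by a bounded amount and so preserves (2). Put $\mu_n=\mathbb E|Y_1|^n$ and rescale so that $\mu_1=1$. By log-convexity, the ratios $r_l=\mu_l/\mu_{l-1}$ are non-decreasing and at least $1$. Since $\mu_l\le r_l^l$, condition (2) gives
$$\limsup_{l\to\infty} l^{-1}\log r_l=+\infty. \tag{7}$$

Let $\sigma\in\mathscr N$ and $j\ge0$, and assume inductively that $\nu_h=0$ for $h<j$. Take an even integer $l>j$ and put $n=l+j$. The multinomial expansion
$$\mathbb E[M^n]=\sum_{n_0+n_1+\dots=n}\frac{n!}{n_0!\,n_1!\cdots}\,a^{n_0}\prod_{i\ge1}p_i^{n_i}m_{n_i}$$
converges absolutely. Since $2l>n$, at most one index $i\ge1$ can have $n_i\ge l$. The terms with such an index add up to
$$\sum_{h=0}^j\binom nh m_{n-h}\sum_ip_i^{n-h}\,\mathbb E[R_i^h]. \tag{8}$$

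In every other term,
$$\prod_{i\ge1}\mu_{n_i}\le\mu_{l-1}\,\mu_{j+1}.$$
To see this, note that $\mu_u\mu_v\le\mu_{u+1}\mu_{v-1}$ for $u\ge v\ge1$. Transfer units to the largest exponent until it reaches $l-1$ or the others are exhausted. Then merge the remaining exponents, whose sum is at most $j+1$. No step decreases the product. These terms therefore contribute at most $(1+c)^n\mu_{l-1}\mu_{j+1}$ in absolute value.

Integrate against $\sigma$. By the induction hypothesis, only $h=j$ survives in (8), and $m_l=\mu_l$ because $l$ is even. Consequently,
$$\Big|\int x^{l-1}\,\nu_j(\mathrm dx)\Big|\le C\,\frac{(1+c)^l}{r_l}\qquad\text{for all even }l>j, \tag{9}$$
where $C$ does not depend on $l$.

Let $b\ge2$ be an integer and let $f\in C[0,1]$ vanish on $[0,1/b]$. Its Bernstein polynomial of degree $bN$ is
$$B_N(y)=\sum_{k=N+1}^{bN}f\Big(\frac k{bN}\Big)\binom{bN}k y^k(1-y)^{bN-k}.$$
It contains only the powers $y^k$ with $N<k\le bN$, and the absolute values of its coefficients add up to at most $3^{bN}\|f\|_\infty$. For $N>j$, (9) gives
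$$\Big|\int xB_N(x^2)\,\nu_j(\mathrm dx)\Big|\le C\|f\|_\infty\,\frac{3^{bN}(1+c)^{2bN+2}}{r_N}.$$
By (7), the right-hand side tends to zero along a subsequence. Since $B_N\to f$ uniformly, $\int xf(x^2)\,\nu_j(\mathrm dx)=0$. As $b$ and $f$ are arbitrary, $\nu_j=0$. Lemma A.1 completes the proof. $\square$

**Proof of Theorem 3.2.** If the original mean of $g$ is $m$, centering preserves the hypotheses with $L_k-m$ and $b_k+2|m|$ in place of $L_k$ and $b_k$.

Let $\sigma\in\mathscr N$. By Jensen's inequality, $\mathbb E\,\mathrm e^{\lambda|M|}$ is bounded on $K$. The $\sigma$-mixture of the laws of $M$ thus has an exponential moment, and all its moments vanish. It is therefore zero, so
$$\int\mathbb E[\chi(M/L_k)]\,\mathrm d\sigma=0 \tag{10}$$
for every $\chi\in C_c^\infty(\mathbb R)$.

Fix $\delta\in(0,1)$, a function $\chi$ supported in $(4\delta,\infty)$, and $N\ge1$. We drop the subscript $k$ and take $k$ so large that $c+b\le\delta L$. Put $I=\{i:p_i\ge\delta\}$, which has at most $1/\delta$ elements. With $\xi_i=\mathbb 1\{Y_i=L\}$, define
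$$D=\sum_{i\in I}\xi_i,\qquad S=\sum_{i\notin I}p_i\xi_i,\qquad V=\sum_ip_i|Y_i|\,\mathbb 1\{|Y_i|>b,\ Y_i\ne L\}.$$

If $D=0$, then $M\le c+b+LS+V$. In that case $\chi(M/L)\ne0$ forces $V\ge\delta L$ or $S\ge2\delta$. The first event has probability $O(\varepsilon L^{-N})$, by (4) and Markov's inequality. On the second event,
$$\sum_{i\ne h}p_ip_h\xi_i\xi_h\ge S^2-\delta S\ge2\delta^2,$$
so its probability is at most $\varepsilon^2/(2\delta^2)$. Moreover, $\mathbb E(D-1)^+\le\mathbb E[D(D-1)]\le\varepsilon^2/\delta^2$, and $\varepsilon=O(\mathrm e^{-\lambda L})$. Hence, uniformly on $K$,
$$\mathbb E[\chi(M/L)]=\mathbb E[D\chi(M/L)]+O(\varepsilon L^{-N})=\varepsilon\sum_{i\in I}\mathbb E[\chi(p_i+R_i/L)]+O(\varepsilon L^{-N}).$$

Apply Taylor's formula at $p_i$, noting that all derivatives of $\chi$ vanish at $p_i$ for $i\notin I$. Substituting into (10) and dividing by $\varepsilon$ gives
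$$\sum_{j<N}\frac1{j!\,L_k^j}\int\frac{\chi^{(j)}(x)}x\,\nu_j(\mathrm dx)=O(L_k^{-N}).$$
Since $L_k\to\infty$, each of these integrals is zero.

Any smooth function on $[0,\infty)$ that vanishes near $0$ agrees on $(0,1]$ with $\chi^{(j)}$ for some admissible $\delta$ and $\chi$: integrate it $j$ times from $0$ and cut it off beyond $2$. Thus $\nu_j=0$ for all $j$, and Lemma A.1 applies. $\square$

**Proof of Theorem 3.3.** Center and rescale so that $|g_l|\le1$ for all $l$. The finite signed measures on $(0,1]$ form a commutative ring under multiplicative convolution $\odot$, with unit $\delta_1$.

For $d=1,\dots,2m+1$, let $u_d\in\nabla$ consist of $d$ weights equal to $1/d$. Form a $2m\times(2m+1)$ matrix over this ring. Its $d$th column lists the restrictions to $(0,1]$ of the laws of
$$\pm\, d^{-1}\sum_{i\le d}g_l(Z_i),\qquad l=1,\dots,m.$$

This matrix annihilates a non-zero vector $(\kappa_d)$. Indeed, choose a non-zero minor of the largest order $r\ge0$ and adjoin one more column. On these $r+1$ columns let $\kappa_d$ be the corresponding signed minor of order $r$, and put $\kappa_d=0$ elsewhere. The product of any row with $(\kappa_d)$ is a determinant of order $r+1$. It vanishes because it has a repeated row or, up to sign, is a minor of that order.

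Let $\sigma_0$ be the sum over $d$ of the images of $\kappa_d$ under $x\mapsto xu_d$. These images lie on disjoint segments, so $\sigma_0\ne0$. Put $\sigma=\sigma_0-\sigma_0(\nabla)\delta_{(0,0,\dots)}$.

Since $M_{xu_d}=xM_{u_d}$, the matrix equations say that, for each $g_l$, the $\sigma$-mixture of the laws of $M_p$ vanishes on $(0,1]$ and on $[-1,0)$. Its total mass is zero, so it also vanishes at $0$. The normalized positive and negative parts of $\sigma$ give the two models. $\square$

**Proof of Theorem 3.4.** We write $|x|$ for the sum of the coordinates of $x$.

*Step 1: an annihilating function of three weights.* We use a dimension count of the kind familiar from the theory of holonomic functions [10]. Suppose that the equation for $\phi$ has order $r\ge1$, leading coefficient $q$, and coefficients of degree at most $e$. By induction on $k$, the function $q^k\phi^{(k)}$ is a combination of $\phi,\dots,\phi^{(r-1)}$ with polynomial coefficients of degree at most $ke$.

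For $x\in(0,\infty)^3$, put
$$F_t(x)=\phi(tx_1)\phi(tx_2)\phi(tx_3),\qquad D_1=\partial_1-\partial_3,\qquad D_2=\partial_2-\partial_3 .$$
If $t>0$ and $u+v\le N$, then
$$\prod_{i=1}^3q(tx_i)^N\ D_1^uD_2^vF_t(x)=\sum_{h\in\{0,\dots,r-1\}^3}Q_{u,v,h}(t,x)\prod_{i=1}^3\phi^{(h_i)}(tx_i),$$
where the $Q_{u,v,h}$ are polynomials of degree at most $N(3e+1)$ in $t$.

Require that $\sum_{u+v\le N}c_{uv}(x)Q_{u,v,h}(t,x)=0$ identically in $t$, for each $h$. After separating real and imaginary parts, this is a homogeneous linear system over the field $\mathbb R(x_1,x_2,x_3)$. It has at most $2r^3\{N(3e+1)+1\}$ equations and $(N+1)(N+2)/2$ unknowns, so it has a non-zero solution when $N$ is large.

Clearing denominators, we obtain a non-zero operator $\mathscr D=\sum c_{uv}D_1^uD_2^v$ with real polynomial coefficients. It satisfies $\mathscr DF_t=0$ wherever $\prod_iq(tx_i)\ne0$, and hence on all of $(0,\infty)^3$ by continuity.

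In any open box contained in $(0,\infty)^3$ there is a real test function $\chi$ such that $w=\mathscr D^*\chi\ne0$, where $\mathscr D^*$ is the formal adjoint. Otherwise the coefficients of $\mathscr D$ would vanish on the box. The operators $D_1$ and $D_2$ are tangent to the planes $|x|=s$, so integration by parts gives
$$\int_{|x|=s}w(x)F_t(x)\,\mathrm dx_1\mathrm dx_2=0\qquad\text{for all }s\text{ and all }t\in\mathbb R. \tag{11}$$
Here the case $t<0$ follows by conjugation and the case $t=0$ by continuity.

*Step 2: the perturbation.* Let $d=3(n+1)$ and
$$O=\{x\in\mathbb R^d:\ x_1>\dots>x_d>1-|x|>0\}.$$
Choose a box in this non-empty open set and split its coordinates into $n+1$ consecutive triples. Apply Step 1 to each triple, and let $W(x)$ be the product of the resulting $n+1$ functions $w$. Its support $C$ is a compact subset of $O$, so $1-|x|\ge\eta$ on $C$ for some $\eta>0$.

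Suppose first that $\tilde P$ is an NRMI, with Lévy density $\rho$ on $(0,v_0)$. Let $J'$ be a copy of the jump sequence, with sum $T'$, and put $p'=J'/T'$. If a $d$-tuple $v$ of distinct jumps satisfies $v/T\in O$, it consists of the $d$ largest jumps in decreasing order. The multivariate Mecke formula [9, Theorem 4.4] therefore gives, for measurable $G\ge0$,
$$\int G\,\mathrm d\Pi\ge\mathbb E\int\mathbb 1\{v/T\in C,\ T<v_0\}\,G(v/T,J'/T)\prod_{h\le d}\rho(v_h)\,\mathrm dv,$$
where now $T=T'+|v|$. Substitute $x=v/T$. Then $T=T'/(1-|x|)$ and $\mathrm dv=T^d(1-|x|)^{-1}\mathrm dx$.

The variable $T'$ is positive and, having no drift, takes arbitrarily small values with positive probability. Hence $A=\{t_0\le T'\le\eta v_0/2\}$ has positive probability for some $t_0>0$. On $A$, for $x\in C$, we have $T\in[t_0,v_0/2]$ and $v_h\in[\eta t_0,v_0/2]$. So there is $c_0>0$ such that $\Pi\ge c_0\Lambda$, where
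$$\int G\,\mathrm d\Lambda=\mathbb E\Big[\mathbb 1_A\int_CG\big(x,(1-|x|)p'\big)\,\mathrm dx\Big].$$
The same bound holds for the Poisson–Dirichlet process, because $T^{-\theta}$ is bounded below on $[t_0,v_0/2]$.

Put $\sigma(\mathrm dp)=W(p_1,\dots,p_d)\Lambda(\mathrm dp)$. Its projection on the first $d$ coordinates is $\mathbb P(A)W(x)\,\mathrm dx$. Thus $\sigma\ne0$, and $\sigma(\nabla)=0$ by (11) with $t=0$. For small $\varepsilon>0$, the probability measure $\Pi'=\Pi+\varepsilon\sigma$ differs from $\Pi$ and satisfies the stated density bounds.

*Step 3: equality of the joint laws.* Let $f$ be bounded and measurable on $\mathbb X^n$. Given weights $p$ with sum one, the expectation of $f(X_1,\dots,X_n)\mathrm e^{\mathrm it\tilde P(g)}$ is the absolutely convergent sum
$$\sum_{i_1,\dots,i_n}p_{i_1}\cdots p_{i_n}\ \mathbb E\Big[f(Z_{i_1},\dots,Z_{i_n})\,\mathrm e^{\mathrm it\sum_{i\in I}p_ig(Z_i)}\Big]\prod_{i\notin I}\phi(tp_i),$$
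where $I=\{i_1,\dots,i_n\}$.

In each term, at least one of the $n+1$ triples is disjoint from $I$. With $p=(x,(1-|x|)p')$, the term equals $F_t$ of that triple times a factor that depends on the triple only through its sum. By (11), its integral against $\sigma$ is zero. Hence the expectation is the same under $\Pi$ and $\Pi'$. $\square$

**Proof of Proposition 3.1.** Put $q=\mathrm e^{2s^2}$. Shifting the mean of the normal variable gives $\mathbb E[Y_1^2f(Y_1)]=q\,\mathbb Ef(qY_1)$ for bounded $f$, whence $\phi''(t)=-q\phi(qt)$. Therefore
$$\partial_1^2\big[\phi(tx_1)\phi(tqx_2)\big]=\partial_2^2\big[\phi(tqx_1)\phi(tx_2)\big]. \tag{12}$$

Let $\chi\ne0$ be a test function supported in a small disc on which $x_1>qx_2>0$ and $q(x_1+x_2)<1$. Let $\sigma_1$ be the image of $\partial_1^2\chi\,\mathrm dx$ under $x\mapsto(x_1,qx_2,0,\dots)$, and let $\sigma_2$ be the image of $\partial_2^2\chi\,\mathrm dx$ under $x\mapsto(qx_1,x_2,0,\dots)$. Both are non-zero, and their supports are disjoint if the disc is small enough. By (12) and integration by parts, $\sigma_1-\sigma_2$ satisfies (6). $\square$

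**Proof of Proposition 4.1.** We use the continuity and compactness established in the proof of Proposition 2.1. Convergence of $\tilde P_k$ is equivalent to convergence of the weight distributions $\Pi_k$, and this gives necessity.

Conversely, every limit point of $(\Pi_k)$ satisfies (5). The left-hand side of (5) is the Laplace transform of $\tilde P(g)$ multiplied by an independent gamma variable of shape $\theta$. It determines the law of $\tilde P(g)$, because the Mellin transform of a gamma law has no zeros. Since $g$ is a benchmark, the only limit point is the Poisson–Dirichlet law. $\square$

**Proof of Proposition 4.2.** Generate each observation by first selecting an atom, or the diffuse part, of (1). The locations of the unselected atoms are i.i.d. from $P_0$, independently of the weights, the selections and the sample.

Given the sample, we thus have $\tilde P(g)=a+M_p$. Here $a=\sum_j\tilde P(\{X_j^*\})g(X_j^*)$, the sequence $p$ lists the unobserved weights, and $(a,p)$ is independent of the corresponding $Y_i$. We have shown that $\mathscr N=\{0\}$ for every $c$, and it suffices to take $c=\max_j|g(X_j^*)|$. $\square$

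**Proof of Proposition 4.3.** Necessity is clear. For sufficiency, put $p_0=1-\sum_{i\ge1}p_i$ and $\Phi_{p,i}(t)=\prod_{h\ne i}\phi(tp_h)$. The construction in the preceding proof gives
$$\mathbb E[\mathrm e^{\mathrm it\tilde P(g)}\mid X_1=x]=\int\Big\{p_0\Phi_p(t)+\sum_{i\ge1}p_i\,\mathrm e^{\mathrm itp_ig(x)}\,\Phi_{p,i}(t)\Big\}\,\Pi(\mathrm dp).$$

Let $\sigma$ satisfy (6). It is a multiple of the difference of two priors that give the same law to the mean. Fix $t\ne0$ and consider the finite complex measure
$$\lambda_t=\int\Big\{p_0\Phi_p(t)\,\delta_0+\sum_{i\ge1}p_i\Phi_{p,i}(t)\,\delta_{p_i}\Big\}\,\sigma(\mathrm dp)$$
on $[0,1]$. By hypothesis, the entire function $y\mapsto\int \mathrm e^{\mathrm ituy}\lambda_t(\mathrm du)$ vanishes on the support of $P_0\circ g^{-1}$. It therefore vanishes identically, and $\lambda_t=0$.

Integrating $u^{r-1}\phi(tu)$ against $\lambda_t$ gives $\int s_r(p)\Phi_p(t)\,\sigma(\mathrm dp)=0$ for $r\ge2$. This extends to $t=0$ by continuity, so $s_r\sigma$ also satisfies (6). Iterating as in Lemma A.1 and setting $t=0$, we find that $\int f\,\mathrm d\sigma=0$ for every $f\in C(\nabla)$. Hence $\sigma=0$. $\square$
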